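# Same Models, Different Procedures: Sharp Sample Sizes for Variable Selection by Cross-Validated Procedure Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-Validated Procedure Averaging (CVPA) selects a procedure on each of many data splits and refits the winners on the full sample. This paper asks whether two families of procedures that generate the same models can require different amounts of data. The square-root, penalized and constrained forms of the Lasso all trace one solution path. Consider a standard Gaussian design with $p$ features, of which $q=p^{\gamma+o(1)}$ carry strong signals, where $0<\gamma<1$. We prove that the sharp sample size for exact variable selection by CVPA, at the best splitting ratio, is $2q\log p$ for the square-root form and $10q\log p$ for the penalized form. For the constrained form no multiple of $q\log p$ suffices. We also find the interval of successful splitting ratios. Away from its endpoints, every ratio outside it admits signals for which all refitted models make the same mistake. This includes the vanishing training fraction of classical consistency theory.

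**Keywords:** cross-validation · procedure averaging · Lasso · support recovery · phase transition

## 1 Introduction

Cross-validation compares fits to part of the data, but the reported model is usually fitted to all of it. Zhang and Rolling [14] therefore distinguish a *model* from the *procedure* that produces it. Their CVPA method chooses a procedure on each split, refits the winners, and keeps the variables that occur in enough refits. This raises two questions.

*Question 1: Same Models, Different Procedures.* Suppose two families of procedures generate the same models on every data set. Can CVPA need more observations with one family than with the other, and how many more?

*Question 2: How Much to Hold Out.* Following Shao [9], consistency theory usually lets the training fraction tend to zero, as does Theorem 1 of [14]. Which fractions work when the sample size has the smallest order at which the Lasso can succeed?

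*Limitations of Existing Work.* Wainwright [12] showed that $2q\log p$ is the threshold for signed support recovery by the Lasso with a suitable deterministic penalty. Tuning for prediction is inconsistent for variable selection in fixed dimension [3,6]. In high dimensions, [2] bounds the error and model size of the cross-validated Lasso up to logarithmic factors, and [5] obtains consistency by cross-validating unpenalized fits. The analysis of [7] is exact, but concerns $n$ proportional to $p$. None of these gives a sharp sample size for recovery after cross-validation. A recent preprint [15] also concerns cross-validated Lasso penalties; its text was not available to me for comparison.

*The Approach of This Paper.* We compare three forms of the Lasso at $n\sim\kappa q\log p$ and show that their critical values of $\kappa$ are $2$, $10$ and $\infty$. Their estimation errors were compared at a single sample size, in the small-noise limit, in [8]. The scalar equations used below, including the relation between the optimal tuning values, appear there and in [4].

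At our scale the first-order risk is constant along a whole segment of the path, so it does not determine the winner. We therefore expand the risk to order $1/\log p$, uniformly along the path. (The same order governs $\ell_1$ interpolation [13].) We then follow the winner through the refit. For the negative results we exhibit one variable on which every refit errs.

Section 2 gives the setting, Sect. 3 states and proves the results, and Sect. 4 discusses their scope.

## 2 Three Families of Procedures with the Same Models

### 2.1 Problem Setup and Definitions

We observe $n$ independent copies of $(\boldsymbol X,Y)$, where
$$Y=\boldsymbol X^T\beta+\varepsilon,\qquad \boldsymbol X\sim N(0,I_p),\quad \varepsilon\sim N(0,1),$$
and $\varepsilon$ is independent of $\boldsymbol X$. The true model $M_0=\{j:\beta_j\ne0\}$ has size $q$. Put $\beta_{\min}=\min_{j\in M_0}|\beta_j|$ and $L=\log(p/q)$. The Euclidean norm is written $\|\cdot\|$.

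### 2.2 Procedures and Models

**Definition 1.** *For a tuning value $z\ge0$ and a sample $(\mathbf X,\mathbf Y)$ of size $m$, the penalized, square-root [1] and constrained procedures minimize over $v\in\mathbb R^p$, respectively,*
$$\begin{aligned}
&\text{(PEN)}&& \|\mathbf Y-\mathbf Xv\|^2/(2m)+z\|v\|_1,\\
&\text{(SQR)}&& \|\mathbf Y-\mathbf Xv\|/\sqrt m+z\|v\|_1,\\
&\text{(CON)}&& \|\mathbf Y-\mathbf Xv\|\quad\text{subject to }\|v\|_1\le z.
\end{aligned}$$

Let $\widehat\beta(\lambda)$ be the PEN solution with $z=\lambda>0$, and let $\widehat\beta(0)$ be the interpolator of least $\ell_1$ norm. As $z$ varies, each problem traces the path $\{\widehat\beta(\lambda):\lambda\ge0\}$. When a minimizer is not unique, we take one on this path.

### 2.3 The CVPA Algorithm

Fix one family and a finite set $\Lambda$ of tuning values.

1. *Selection:* Choose $B$ splits into $n_t$ training and $n_v=n-n_t$ validation observations, independently of the data. On split $b$, let $\widehat z_b\in\Lambda$ minimize the squared validation error.
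2. *Estimation:* Apply each procedure $\widehat z_b$ to all $n$ observations, obtaining an active set $\widehat M_b$.
3. *Combination:* Report the set $\widehat M$ of variables that belong to at least a fraction $p_0\in(0,1]$ of the $\widehat M_b$.

We assume the following throughout, as $p\to\infty$.

1. $\log q/\log p\to\gamma\in(0,1)$, $\;n/(q\log p)\to\kappa\in(2,\infty)$, $\;n_t/n\to\tau\in[0,1)$, and $n_t\ge\log^2p$.
2. $\sqrt q\,\beta_{\min}\to\infty$ and $\|\beta\|_\infty\le p$.
3. $\Lambda$ is deterministic, contains $0$, and comes within $1/p$ of every point of $[0,p^3]$. Both $|\Lambda|$ and $B$ are at most polynomial in $p$.

The results are expressed through
$$\bar a=\lim\frac{2qL}{n}=\frac{2(1-\gamma)}{\kappa}<1,\qquad a=\lim\frac{2qL}{n_t}=\frac{\bar a}{\tau}\in(\bar a,\infty].$$

## 3 Properties of CVPA

### 3.1 Preliminary Facts

Write $S=M_0$ and $s=\operatorname{sign}(\beta_S)$, and let $X_j$ be the $j$th column of $\mathbf X$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-k})$ for every $k$. Polynomially many such bounds may be combined. Positive constants $c,C$ may change from line to line. In this subsection $\log^2p\le m\le n$.

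*Coordinates on the Path.* For $v=\beta+h$, define
$$\rho=\frac{\|\mathbf Y-\mathbf Xv\|}{\sqrt m},\qquad \pi=\frac{\|v\|_1-\|\beta\|_1}{\sqrt q},\qquad \Pi(r)=\min\{\pi:\rho\le r\}.$$
The function $\Pi$ is convex and nonincreasing. Almost surely the path is unique and continuous, and its points have at most $m$ nonzero coordinates [11].

At $\widehat\beta(\lambda)$ with $\lambda>0$ we have $\rho>0$, and we put $\ell=\lambda\sqrt q$ and $\theta=\ell/\rho$. By the Karush–Kuhn–Tucker (KKT) conditions, this point minimizes $\rho+\theta\pi$. Hence
$$\pi=\Pi(\rho),\qquad -1/\theta\in\partial\Pi(\rho).\tag{1}$$
Both $\rho$ and $\theta$ are nondecreasing in $\lambda$. If procedure $z$ returns a point with $\rho>0$, then
$$\ell=z\sqrt q\ \ \text{(PEN)},\qquad \theta=z\sqrt q\ \ \text{(SQR)},\qquad \pi=(z-\|\beta\|_1)/\sqrt q\ \ \text{(CON)}.\tag{2}$$
SQR can return $\rho=0$ only if $z\sqrt q\le\theta$ along the whole path. CON can do so only if $z\ge\|\widehat\beta(0)\|_1$.

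*Two Design Bounds.* For each fixed $\eta>0$, w.o.p., for all $v$ and $u$,
$$\|\mathbf Xv\|\le C\big(\sqrt m\,\|v\|+\sqrt{\log p}\,\|v\|_1\big),\tag{3}$$
$$\|\mathbf X_{S^c}^Tu\|_\infty\ge(1-\eta)\sqrt{2L}\,\|u\|.\tag{4}$$
For (3), a union bound shows that all submatrices with $\lceil m/\log p\rceil$ columns have norm at most $C\sqrt m$. Sort the coordinates of $v$ by magnitude and split them into blocks of that size.

For (4), a fixed unit vector violates the bound with $\eta/2$ in place of $\eta$ with probability at most $\exp(-p^{\gamma+c})$. Take a union bound over a $p^{-1}$-net of size $(3p)^m$, and use $\max_j\|X_j\|\le\sqrt p$.

Together with the KKT conditions, (4) gives
$$\theta\ge(1-\eta)\sqrt{2qL/m}\ge c\quad\text{for all }\lambda>0.\tag{5}$$
By (1), $\Pi$ is therefore $C$-Lipschitz.

*Deleting Columns.* Let $F$ be the PEN objective at $\lambda>0$. When the columns in $J$ are deleted, denote its minimum by $F^J$ and the residual by $m\lambda\,u^J(\lambda)$. If $|X_j^Tu^J|\le1$ for all $j\in J$, the restricted solution solves the full problem. If $|X_j^Tu^{\{j\}}|>1$, then $j$ is active in the full problem. Linearizing the squared loss at the restricted solution gives
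$$F(v)\ge F^J+\lambda\sum_{j\in J}|v_j|\big(1-|X_j^Tu^J|\big).\tag{6}$$

The vector $u^J(\lambda)$ is the projection of $\mathbf Y/(m\lambda)$ onto $\{u:|X_j^Tu|\le1\text{ for }j\notin J\}$. Let $u,u'$ be its values at $\lambda>\lambda'$. Adding the two projection inequalities gives $\lambda'\|u'-u\|^2\le(\lambda-\lambda')u^T(u'-u)$. Thus $u^T(u'-u)\ge0$, and
$$\|u'-u\|^2\le\|u'\|^2-\|u\|^2.\tag{7}$$
Let $g$ be a standard Gaussian vector independent of this curve. For an interval $I$, put $d^2=\sup_I\|u^J\|^2-\inf_I\|u^J\|^2$. By (7), Sudakov–Fernique comparison with Brownian motion bounds the expected oscillation of $g^Tu^J$ on $I$ by $2d$. Gaussian concentration then gives, for $k>0$,
$$P\Big(\sup_{\lambda,\lambda'\in I}g^T\{u^J(\lambda)-u^J(\lambda')\}>(2+k)d\Big)\le e^{-k^2/2}.\tag{8}$$

*Validation.* Given the training data, the mean squared validation error of $\beta+h$ is distributed as $(1+\|h\|^2)\chi^2_{n_v}/n_v$. So w.o.p., on all splits and for all candidates, it equals
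$$(1+\|h\|^2)\{1+O(p^{-c})\}.\tag{9}$$

*Gaussian Comparison.* We use the following case of the Gaussian min-max theorem [10], applied to the matrix $(\boldsymbol\varepsilon,\mathbf X)$. Let $g'\in\mathbb R^m$, $g_0\in\mathbb R$ and $g\in\mathbb R^p$ be independent standard Gaussians, and set
$$A(h)=\big\{\|g'\|\sqrt{1+\|h\|^2}+g_0-g^Th\big\}/\sqrt m.$$
For a compact set $\mathcal H$ and a continuous function $\Psi$, both deterministic, put $\Phi=\min_{\mathcal H}(\rho+\Psi)$ and $\phi=\min_{\mathcal H}(A_++\Psi)$. Then $P(\Phi<k)\le2P(\phi\le k)$ for every real $k$. If $\mathcal H$ and $\Psi$ are convex, then also $P(\Phi>k)\le2P(\phi\ge k)$.

### 3.2 CVPA for Prediction

For $0<a<1$, define
$$\Pi_a(r)=\begin{cases}(\sqrt{1-a}-r)/\sqrt a,&0\le r\le(1-a)^{-1/2},\\[2pt]-\sqrt{r^2-1},&r\ge(1-a)^{-1/2}.\end{cases}$$
This function is convex, strictly decreasing and continuously differentiable. Put
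$$\theta_a(r)=-1/\Pi_a'(r)=\max\{a,1-r^{-2}\}^{1/2}.$$

**Lemma 1.** *Consider a sample of size $m$ with $2qL/m\to a\in(0,1)$. There is a bounded deterministic sequence $x_*$ such that the following hold w.o.p. along the path.*

1. *Uniformly for bounded $\rho$, we have $\|h\|=O(1)$ and $\pi=\Pi_a(\rho)+o(1)$. Uniformly for $\rho$ in compact subsets of $(0,\infty)$, we have $\theta=\theta_a(\rho)+o(1)$.*
2. *For each $\epsilon>0$ there is $c>0$ such that $|\rho-\sqrt{1-a}|\ge\epsilon$ implies $\|h\|^2\ge x_*^2+c/L$.*
3. *Each family has a deterministic $z^\circ\in\Lambda$ whose fit satisfies $\|h\|^2=x_*^2+o(1/L)$.*

*Proof. Step 1: A deterministic curve.* With $Z\sim N(0,1)$, let
$$N(t)=q+(p-q)P(|Z|>t),\qquad V(t)=q(1+t^2)+(p-q)E(|Z|-t)_+^2.$$
Then $N$ is decreasing and $V$ is convex. Define $t_0$ by $N(t_0)=m$, so that $t_0\sim\sqrt{2L}$. Mills' ratio gives, uniformly for $t\ge t_0$,
$$V(t)=q(1+t^2)+(2+o(1))\{N(t)-q\}/t^2.\tag{10}$$
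For $t\ge t_0$ with $V(t)<m$, put $y_t=N(t)/m$ and
$$\nu_t=\{1-V(t)/m\}^{-1/2},\qquad x_t=(\nu_t^2-1)^{1/2},\qquad r_t=\nu_t(1-y_t),$$
$$\vartheta_t=t\sqrt{q/m},\qquad \pi_t=(1/\nu_t-r_t)/\vartheta_t.$$
By (10), $\nu_t^{-2}=1-\vartheta_t^2+O(1/L)$. Also $a-o(1)\le\vartheta_t^2\le1$, and $r_t$ runs continuously from $0$ to $\infty$.

Take any sequence of values $t$ with $r_t$ bounded, and pass to a subsequence on which $y_t\to y$.

- If $y>0$, then $t\sim t_0$. Hence $\vartheta_t^2\to a$, $\nu_t^{-2}\to1-a$ and $r_t\to(1-y)/\sqrt{1-a}$.
- If $y=0$, then $r_t=\nu_t+o(1)\ge(1-a)^{-1/2}-o(1)$ and $\vartheta_t^2=1-r_t^{-2}+o(1)$.

In both cases $\nu_t$ is bounded and
$$\pi_t=\Pi_a(r_t)+o(1).\tag{11}$$
When $y>0$, Mills' ratio also gives $t^2=t_0^2-2\log y+o(1)$. Substitution in (10) yields the second-order expansion
$$\frac Lm\{V(t)-V(t_0)\}\to y-1-a\log y.\tag{12}$$
The limit has its unique minimum at $y=a$. Define $t_*$ by $y_{t_*}=a$, and put $x_*=x_{t_*}$. The two cases above show that $r_t\to\sqrt{1-a}$ if and only if $y_t\to a$. Moreover,
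$$x_t^2-x_*^2=\nu_t^2\nu_{t_*}^2\{V(t)-V(t_*)\}/m.$$
Using (12), and the convexity of $V$ to cover $y=0$, we obtain
$$\begin{aligned}r_t\to\sqrt{1-a}\ &\Longrightarrow\ x_t^2=x_*^2+o(1/L),\\ |r_t-\sqrt{1-a}|\ge\epsilon/2\ &\Longrightarrow\ x_t^2\ge x_*^2+c/L.\end{aligned}\tag{13}$$

*Step 2: Comparison at a fixed $t$.* Fix a large constant $\bar r$ and let $\delta=L^{-4}$. Choose a set $\mathcal T$ of $O(1/\delta)$ values, including $t_*$, such that the $r_t$ form a $\delta$-net of $[0,\bar r]$. Let $H$ be a constant exceeding $1+\max_{\mathcal T}x_t$.

For $t\in\mathcal T$, set $w_j=g_j-ts_j$ on $S$ and $w_j=\operatorname{sign}(g_j)(|g_j|-t)_+$ off $S$. Then $E\|w\|^2=V(t)$ and $Eg^Tw=N(t)$. Both are sums of independent terms with total variance $O(mL^2)$. Truncation at $|g_j|\le L$ and Bernstein's inequality show that both are within $m\delta$ of their means w.o.p. Also $\|g'\|/\sqrt m=1+O(\delta)$ and $g_0/\sqrt m=O(\delta)$ w.o.p.

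The vector $(g-w)/t$ is a subgradient of $\|\cdot\|_1$ at $\beta$. Therefore
$$\vartheta_t\pi(h)\ge(g-w)^Th/\sqrt m.\tag{14}$$
Put $\psi_t(x)=\sqrt{1+x^2}-x\,x_t/\nu_t$, and note that $x_t/\nu_t=\sqrt{V(t)/m}$. By (14) and Cauchy–Schwarz, $A(h)+\vartheta_t\pi(h)\ge\psi_t(\|h\|)-C\delta$ for $\|h\|\le H$. The first comparison inequality gives, w.o.p.,
$$\rho(h)+\vartheta_t\pi(h)\ge\psi_t(\|h\|)-C\delta\qquad\text{for all }\|h\|\le H.\tag{15}$$

Next take $h^*=\nu_tw/\sqrt m$, whose norm is $x_t+O(\delta)$. Assumption 2 gives $\|h^*_S\|_\infty<\beta_{\min}$ w.o.p., so (14) is an equality at $h^*$. Consequently
$$\vartheta_t\pi(h^*)=\nu_t\{N(t)-V(t)\}/m+O(\delta)=\vartheta_t\pi_t+O(\delta),\qquad A(h^*)=r_t+O(\delta).$$
Apply the second comparison inequality with $\Psi=0$ and $\mathcal H=\{\|h\|\le H,\ \pi\le\pi_t+C\delta\}$. It shows that w.o.p. some $h$ satisfies
$$\|h\|\le H,\qquad\pi(h)\le\pi_t+C\delta,\qquad\rho(h)\le r_t+C\delta.\tag{16}$$

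The function $\psi_t$ is strongly convex on $[0,H]$, with minimum $1/\nu_t$ at $x_t$. For a large constant $C_1$, consider the convex set
$$\mathcal K_t=\{h:\rho(h)+\vartheta_t\pi(h)\le1/\nu_t+C_1\delta\}.$$
By (16), it meets the ball of radius $H$. By (15), its points in that ball have norm $x_t+O(\sqrt\delta)<H$. By convexity, all its points have norm $x_t+O(L^{-2})$.

*Step 3: The whole path.* Given a path point with $\rho\le\bar r$, choose $t\in\mathcal T$ with $|\rho-r_t|\le\delta$. Since $\Pi$ is Lipschitz, (16) gives $\pi=\Pi(\rho)\le\pi_t+C\delta$. The point therefore lies in $\mathcal K_t$. Together with (15), this gives
$$\|h\|=x_t+O(L^{-2}),\qquad \pi=\pi_t+O(\delta).$$
Every residual level in $[0,\bar r]$ occurs on the path, because $\|\mathbf Y\|/\sqrt m\to\infty$. So (11) gives $\Pi\to\Pi_a$ locally uniformly. The subgradients of these convex functions converge as well, and part 1 follows from (1).

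For $\rho\le\bar r$, part 2 follows from (13). If $\rho>\bar r$, then $\pi\le\Pi(1)<0$, so $\|h\|_1\le2\sqrt q\|h\|$. Now (3) gives $\rho\le2+C\|h\|$, with $C$ independent of $\bar r$. For large $\bar r$ this forces $\|h\|\ge x_*+1$.

For part 3, take the grid point nearest to $\sqrt{a(1-a)/q}$ for PEN and to $\|\beta\|_1$ for CON. Both $r\theta_a(r)$ and $\Pi_a(r)$ are strictly monotone, so part 1 gives $\rho\to\sqrt{1-a}$, and (13) applies. For SQR, take the grid point nearest to $t_*/\sqrt m$. By part 1 its fit has bounded $\rho$ and $\pi$. Comparing its objective with that of the point (16) places the fit in $\mathcal K_{t_*}$. ∎

The three families thus select the same part of the training path. They differ in where the refit takes it.

**Theorem 1.** *Suppose $a<1$. With probability tending to one, each refit is a full-sample Lasso solution $\widehat\beta(\widehat\lambda_b)$, and $\max_b|q\widehat\lambda_b^2-\ell_0^2|\to0$ in probability, where*
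$$\ell_0^2=\begin{cases}a(1-a)&\text{for PEN},\\ a/(1-a)&\text{for SQR},\\ \bar a(1-\bar a)&\text{for CON}.\end{cases}$$

*Proof.* Suppose $z$ has validation error no larger than that of $z^\circ$ on some split. By (9) and Lemma 1, its training fit has $\rho\to\sqrt{1-a}$, uniformly over such $z$ and such splits. Therefore $\theta\to\sqrt a$, $\ell\to\sqrt{a(1-a)}$ and $\pi\to0$.

By (2), the refit preserves $\ell$ for PEN, $\theta$ for SQR and $\pi$ for CON, provided it does not interpolate. Apply Lemma 1 to the full sample, with $\bar a$ in place of $a$. Interpolation is excluded for SQR because $a>\bar a$, and for CON because $\Pi_{\bar a}(0)>0$.

For SQR, the equation $\theta_{\bar a}(r)=\sqrt a$ has the unique solution $r=(1-a)^{-1/2}$. For CON, the equation $\Pi_{\bar a}(r)=0$ has the unique solution $r=\sqrt{1-\bar a}$, where $\theta_{\bar a}(r)=\sqrt{\bar a}$. By monotonicity the refitted $\rho$ converges to the respective solution. The claim follows from $\ell=\theta\rho$. ∎

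### 3.3 CVPA for Variable Selection

**Theorem 2.** *Suppose $a<1$, and let $\ell_0$ be as in Theorem 1.*

1. *If $\ell_0^2>2/(\kappa-2)$, then $P(\widehat M_b=M_0\text{ for all }b)\to1$.*
2. *If $\ell_0^2<2/(\kappa-2)$, then with probability tending to one some $j\notin M_0$ belongs to every $\widehat M_b$.*

*Proof.* Work with the full sample. Put
$$\lambda_0=\ell_0/\sqrt q,\qquad I=[(1-\epsilon)\lambda_0,(1+\epsilon)\lambda_0],\qquad \alpha=\frac{\kappa\ell_0^2}{2(1+\ell_0^2)}.$$
The two cases are $\alpha>1$ and $\alpha<1$. By Theorem 1, it suffices to prove each conclusion simultaneously for all $\lambda\in I$, for some fixed $\epsilon>0$.

Since $\lambda\|u^J(\lambda)\|$ is nondecreasing, the quantity $d$ in (8) is at most $C\sqrt\epsilon\,\|u^J(\lambda_0)\|$. Thus, for $j\in J\subset S^c$, with probability at least $1-p^{-2}$,
$$\sup_{\lambda\in I}\big|X_j^T\{u^J(\lambda)-u^J(\lambda_0)\}\big|\le C\sqrt{\epsilon\log p}\,\|u^J(\lambda_0)\|.\tag{17}$$

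*Part 1.* We use the witness construction of [12]. Let $\widehat\Sigma=\mathbf X_S^T\mathbf X_S/n$ and
$$\widetilde h=\widehat\Sigma^{-1}(\mathbf X_S^T\boldsymbol\varepsilon/n-\lambda s).$$
We have $\|\widehat\Sigma^{-1}-I_q\|_{\rm op}=O_P(\sqrt{q/n})$, and the noise term in $\widetilde h$ has sup norm $O_P(\sqrt{\log p/n})$. By rotation invariance, the component of $\widehat\Sigma^{-1}s$ orthogonal to $s$ has a uniformly distributed direction. Its length is $O_P(q/\sqrt n)$, so its sup norm is $O_P(\sqrt{q\log q/n})=O_P(1)$.

Hence $\sup_I\|\widetilde h\|_\infty=O_P(q^{-1/2})=o_P(\beta_{\min})$. With probability tending to one, $\beta_S+\widetilde h$ therefore has signs $s$ and solves the Lasso restricted to $S$. Writing $P_S$ for the projection onto the column space of $\mathbf X_S$, we get
$$\|u^{S^c}(\lambda_0)\|^2=\frac{\|\boldsymbol\varepsilon-P_S\boldsymbol\varepsilon\|^2}{n^2\lambda_0^2}+\frac{s^T\widehat\Sigma^{-1}s}{n}=\frac{1+o_P(1)}{2\alpha\log p}.$$
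The inactive columns are independent of this vector. With (17), this gives
$$\sup_{\lambda\in I}\max_{j\notin S}|X_j^Tu^{S^c}(\lambda)|\le\alpha^{-1/2}+C\sqrt\epsilon+o_P(1).$$
For small $\epsilon$ the bound is below one, so the restricted solution is the full solution throughout $I$.

*Part 2.* Let $\alpha'=\max\{\alpha,1-\gamma\}<1$. Choose $\zeta\in(\alpha',1)$ and a fixed set $J\subset S^c$ of size $\lceil p^\zeta\rceil$. Note that $\zeta-\alpha'<\gamma$.

Lemma 1 applies to the design without $J$. At $\lambda_0$ it shows that $\rho$ has a positive limit and that
$$\theta^2\to\max\{\bar a,\ \ell_0^2/(1+\ell_0^2)\}=2\alpha'/\kappa.$$
Hence $\|u^J(\lambda_0)\|^2=q/(n\theta^2)=(1+o_P(1))/(2\alpha'\log p)$.

Given this vector, the scores $T_j=X_j^Tu^J(\lambda_0)$, $j\in J$, are independent centered Gaussians. Thus $\max_J|T_j|\to\sqrt{\zeta/\alpha'}>1$ in probability, while only $o_P(q)$ of the scores exceed one in absolute value.

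At $\lambda_0$, the full solution has $\|\widehat\beta_J\|\le\|h\|=O_P(1)$ by Lemma 1. So (6) gives
$$F^J-F^\emptyset\le\lambda_0\|\widehat\beta_J\|\Big\{\sum_{j\in J}(|T_j|-1)_+^2\Big\}^{1/2}=o_P(1).$$
Strong convexity of the loss in the fitted values implies, for every $j\in J$,
$$\tfrac12n\lambda_0^2\,\|u^{\{j\}}(\lambda_0)-u^J(\lambda_0)\|^2\le F^J-F^{\{j\}}\le F^J-F^\emptyset.$$
These differences therefore have norm $o_P(1/\sqrt{\log p})$, uniformly in $j$. The $j$th difference is independent of $X_j$. A Gaussian union bound, followed by (17) for each singleton $\{j\}$, gives
$$\max_{j\in J}\sup_{\lambda\in I}|X_j^Tu^{\{j\}}(\lambda)-T_j|\le C\sqrt\epsilon+o_P(1).$$
For small $\epsilon$, the index maximizing $|T_j|$ has $|X_j^Tu^{\{j\}}(\lambda)|>1$ throughout $I$. It is active at every $\lambda\in I$. ∎

Theorem 2 covers training sets larger than $2qL$. Below that size, the votes can all omit a true variable.

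**Theorem 3.** *Suppose $a\in(1,\infty]$, and write $\mu=\|\beta\|_\infty$. Assume that*

1. *$\|\beta\|^2/(q\mu^2)\to f>1/a$;*
2. *$\beta_{\min}/\mu\to0$.*

*Fix $j$ with $|\beta_j|=\beta_{\min}$. For each of the three families, with probability tending to one, $j$ belongs to no $\widehat M_b$.*

For example, $q-1$ coefficients equal to $1$ and one equal to $1/\log p$ satisfy these conditions for every $a>1$.

*Proof.* Put $\omega^2=1+\|\beta\|^2$, so that $\omega\asymp\mu\sqrt q\to\infty$. Choose $\eta>0$ with $(af)^{-1/2}<1-5\eta$.

*Step 1: Training fits capture almost no signal.* Let $m=n_t$. Gaussian conditioning gives $\mathbf X_S=\mathbf Y\beta_S^T/\omega^2+W$. Here $W$ is independent of $(\mathbf Y,\mathbf X_{S^c})$, and its rows are independent centered Gaussians with covariance at most $I_q$.

Let $u=u^S(\lambda)$, which is independent of $W$. By (4), $\|u\|\le\{(1-\eta)\sqrt{2L}\}^{-1}$. Since $\|\mathbf Y\|\sim\omega\sqrt m$, w.o.p.
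$$|X_k^Tu|\le1-3\eta+|W_k^Tu|\qquad(k\in S,\ \lambda>0).$$
Put $Q(u)=\{\sum_{k\in S}(|W_k^Tu|-2\eta)_+^2\}^{1/2}$. For a fixed $u$ obeying the norm bound, Gaussian tails give $EQ(u)^2\le qp^{-c}$. Gaussian concentration then gives $Q(u)\le\sqrt q\,p^{-c}$ w.o.p., with a smaller $c$.

By (7), the curve $u^S(\cdot)$ has a $p^{-1}$-net of at most $p^2+1$ points, chosen independently of $W$. Also $\|W\|_{\rm op}\le\sqrt p$ w.o.p. So the bound on $Q$ holds for all $\lambda>0$ at once.

Apply (6) with $J=S$. Since $F(\widehat\beta)\le F^S$, it yields $\eta\|\widehat\beta_S\|_1\le Q(u)\|\widehat\beta\|$. As $\beta^T\widehat\beta\le\mu\|\widehat\beta_S\|_1$, we obtain
$$1+\|h\|^2\ge\omega^2+\|\widehat\beta\|^2-Cp^{-c}\omega\|\widehat\beta\|.\tag{18}$$
By continuity this also holds at $\lambda=0$.

*Step 2: The refits are heavily penalized.* Each family has a deterministic candidate $z^\circ$ that returns zero w.o.p. Take $z^\circ=0$ for CON and a value near $p^3$ otherwise. Suppose $z$ does at least as well as $z^\circ$ on some split. By (9) and (18), its training fit has $\|\widehat\beta\|\le p^{-c}\omega$.

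This fit has at most $m$ nonzero coordinates. Hence $\|\widehat\beta\|_1=o(\omega\sqrt q)$, and (3) gives $\rho\sim\omega$. By (2) and (5),
$$z\ge c\mu\ \ \text{(PEN)},\qquad z\ge(1-\eta)\sqrt{2L/n_t}\ \ \text{(SQR)},\qquad z=o(\omega\sqrt q)\ \ \text{(CON)}.$$

Now pass to the full sample. Comparing the SQR objective with its value at zero gives
$$\|\widehat\beta\|_1\le(1+o(1))\,\omega/z\le(1-3\eta)\|\beta\|^2/\mu.$$
Since $\|\beta\|_1\ge\|\beta\|^2/\mu\asymp\omega\sqrt q$, both the SQR and CON refits have $\pi\le-c\omega$. The full-sample function $\Pi$ is Lipschitz, and $\Pi(0)=O(1)$ by Lemma 1. Therefore $\rho\ge c\omega$. By (5), the refits of all three families have $\lambda\ge c\mu$.

*Step 3: The weak variable is lost.* Let $\widetilde u(\lambda)$ be $u^{\{j\}}(\lambda)$ computed with response $\mathbf Y-\beta_jX_j$. It is independent of $X_j$ and tends to zero as $\lambda\to\infty$. For $\lambda\ge c\mu$ its norm is $O_P(\sqrt{q/n})=o_P(1)$, uniformly. So (8) gives $\sup_{\lambda\ge c\mu}|X_j^T\widetilde u(\lambda)|=o_P(1)$. Projections are nonexpansive, and hence
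$$\sup_{\lambda\ge c\mu}|X_j^Tu^{\{j\}}(\lambda)|\le o_P(1)+\frac{\beta_{\min}\|X_j\|^2}{c\mu n}=o_P(1).$$
Thus $j$ is inactive in every refit. ∎

The proofs use only that a selected value does at least as well as the deterministic $z^\circ$ on some split. The minimizer of the average validation error has this property too. Theorems 1–3 therefore also hold for ordinary Monte Carlo and $K$-fold cross-validation followed by a refit.

### 3.4 The Sample Size and the Splitting Ratio

Call $\tau$ *successful* if $P(\widehat M=M_0)\to1$ for every sequence satisfying Assumptions 1–3 with the given $\gamma,\kappa,\tau$. Let $\kappa^*$ be the infimum of those $\kappa>2$ for which some nonempty open interval of ratios is successful.

**Corollary 1.** *For every $\gamma\in(0,1)$ and $p_0\in(0,1]$, the successful ratios are as follows.*

| Family | Interior of the set of successful $\tau$ | $\kappa^*$ |
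|---|---|---|
| SQR | $\big(2(1-\gamma)/\kappa,\ 1-\gamma\big)$ | $2$ |
| PEN | $(\tau_-,\tau_+)$ if $\kappa>10$, and empty otherwise | $10$ |
| CON | empty | $\infty$ |

*Here*
$$\tau_\pm=\frac{1-\gamma}{2\kappa}\Big\{\kappa-2\pm\sqrt{(\kappa-2)(\kappa-10)}\Big\}.$$

*Proof.* Theorem 3 excludes $a>1$. For $a<1$, apply Theorem 2 with $a=2(1-\gamma)/(\kappa\tau)$.

For SQR, the condition $a/(1-a)>2/(\kappa-2)$ is equivalent to $\tau<1-\gamma$. For PEN, $a(1-a)$ has maximum $1/4$, so $a(1-a)>2/(\kappa-2)$ is solvable exactly when $\kappa>10$. Solving the quadratic gives $\tau_\pm$. For CON, $\bar a(1-\bar a)<2/\kappa<2/(\kappa-2)$. The finitely many equality cases are not interior to the successful set, since each is a limit of unsuccessful ratios. ∎

The constant $10$ arises because shrinking the training set raises the selected penalty only until $a=1/2$. Beyond that point the penalty falls again as $a$ approaches one. The best training size for PEN is therefore $n_t\sim4q\log(p/q)$, and it works for every $\kappa>10$.

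Two familiar choices fare worse. Ten-fold cross-validation of PEN fails for every $\gamma$ when $3\le\kappa\le41$, because $\tau_+<0.9$ wherever it is defined in that range. The split $n_t=n/(1+\log_{10}n)$ used in [14] has $\tau=0$. By Theorem 3, it is unsuccessful for all three families at every finite $\kappa$.

## 4 Discussion

The distinction between models and procedures has an exact cost. On one path of models, CVPA can attain Wainwright's threshold, need five times as many observations, or fail at every sample size of that order. The outcome depends on which coordinate of the path is held fixed during the refit. In particular, the constant $10$ belongs to the usual convention of dividing the squared loss by the sample size.

The errors in Theorems 2 and 3 are unanimous, so neither polynomially many splits nor a different $p_0$ removes them. This does not contradict the consistency conclusion of [14], which assumes that the candidate of least risk is itself selection consistent.

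The results require independent Gaussian features, strong signals and polynomially growing $q$. They leave the boundary ratios open, and the successful intervals depend on the unknown sparsity. The expansions are in powers of $\log p$, so the constants need not be accurate at moderate dimensions; no simulations are reported here. Correlated designs, and candidate sets that mix the Lasso with SCAD or MCP, are natural next cases.
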